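\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\SSS}{\mathbb S}
\newcommand{\bC}{\mathbf C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\fH}{\mathfrak H}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dint}{\textup{d}}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}

\begin{document}

\title[Sharp large deviations for the AGM inequality]
{A short proof of sharp large deviations\\ for the Arithmetic-Geometric Mean Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $0<p<\infty$ and take a random vector in the $\ell_p^n$-ball whose direction follows the cone measure. We determine the exact asymptotics, as $n\to\infty$, of the probability that the ratio of its geometric mean to its $p$-generalized mean lies beyond a fixed atypical level in $(0,1)$. For $p\ge1$ this is the sharp large deviation theorem of Kaufmann and Th\"ale, with a prefactor in closed form that corrects the printed one. The proof consists of an exact moment formula, Fourier inversion and one application of dominated convergence, with the majorant supplied by Binet's formula for the gamma function.
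\end{abstract}

\maketitle

\section{Introduction and Main Result}\label{sec:Intro}

Let $0<p<\infty$. By the $p$-generalized arithmetic-geometric mean inequality, the ratio
\[
\cR(x):=\Big(\prod_{j=1}^n|x_j|\Big)^{1/n}\Big/\Big(\frac1n\sum_{j=1}^n|x_j|^p\Big)^{1/p},
\qquad x\in\R^n\setminus\{0\},
\]
never exceeds $1$. Gluskin and Milman \cite{GM} found that for $p=2$ it is also bounded away from $0$ on most of the Euclidean sphere, and Aldaz \cite{Aldaz} identified the constant around which it concentrates for $p=1$ and $p=2$. For general $p$, a central limit theorem and a large deviation principle are due to Kabluchko, Prochno and Vysotsky \cite{KPV}. Kaufmann and Th\"ale \cite{KT} went on to non-logarithmic tail asymptotics of Bahadur--Ranga Rao type \cite{BR}. Their argument approximates the density of a two-dimensional empirical mean, integrates it over a curved domain by the geometric Laplace method of Andriani and Baldi \cite{AB}, and uses the results of \cite{KPV} to locate the dominant point and to discard the rest of the domain. The aim of this note is a short proof that needs none of these steps.

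\medskip

Write $\|x\|_p:=(\sum_j|x_j|^p)^{1/p}$, and let $\B_p^n$ and $\SSS_p^{n-1}$ be the corresponding unit ball and unit sphere in $\R^n$. The cone measure of a Borel set $A\subset\SSS_p^{n-1}$ is
\[
\bC_{n,p}(A):=\frac{\vol_n(\{rx:r\in[0,1],\,x\in A\})}{\vol_n(\B_p^n)}.
\]
As in \cite{KT}, a random vector $X^{(n)}$ in $\B_p^n$ has \emph{directional distribution} $\bC_{n,p}$ if it is distributed as $R\,Z^{(n)}$, where $Z^{(n)}$ has law $\bC_{n,p}$ and $R$ is an independent random variable with values in $(0,1]$. The law of $R$ may depend on $n$.

Let $\psi:=\Gamma'/\Gamma$ and $H(x):=\psi(x)-\log x$. The function $H$ has a positive derivative and maps $(0,\infty)$ onto $(-\infty,0)$, see Section \ref{sec:Rep}. For $\theta\in(0,1)$ we put
\[
m_p:=\frac1p\,H\Big(\frac1p\Big),\qquad G_p(\theta):=H^{-1}(p\log\theta),
\]
and we define $\kappa(\theta),\xi(\theta)\ge0$ by
\begin{equation}\label{eq:KappaXi}
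\kappa(\theta)^2:=\frac1{p\,G_p(\theta)},\qquad
\xi(\theta)^2:=\Big(G_p(\theta)-\frac1p\Big)^2H'\big(G_p(\theta)\big).
\end{equation}

\begin{thm}\label{thm:Main}
Fix $0<p<\infty$. For each $n\in\N$ let $X^{(n)}$ be a random vector in $\B_p^n$ with directional distribution $\bC_{n,p}$, and set $\cR_n:=\cR(X^{(n)})$. Then, as $n\to\infty$,
\begin{enumerate}
\item[i)] for each fixed $\theta\in(e^{m_p},1)$,
\[
\Pro[\cR_n>\theta]=\frac{1}{\sqrt{2\pi n}\,\kappa(\theta)\xi(\theta)}\,e^{-n\,\cI_p(\theta)}\,(1+o(1)),
\]
\item[ii)] for each fixed $\theta\in(0,e^{m_p})$,
\[
\Pro[\cR_n<\theta]=\frac{1}{\sqrt{2\pi n}\,\kappa(\theta)\xi(\theta)}\,e^{-n\,\cI_p(\theta)}\,(1+o(1)),
\]
\end{enumerate}
where
\begin{align*}
\cI_p(\theta):={}&[pG_p(\theta)-1]\log\theta+G_p(\theta)[\log G_p(\theta)-1]-\log\Gamma(G_p(\theta))\\
&+\frac1p(1+\log p)+\log\Gamma\Big(\frac1p\Big).
\end{align*}
\end{thm}

For $p\ge1$ this is \cite[Theorem 1.1]{KT}, with the same distributions, the same ranges of $\theta$, the same rate function and the same precision. It is not the verbatim statement, which is false as printed in the December 2021 version of \cite{KT}. The events there contain $\sum_j|X_j^{(n)}|$ in place of the intended $\frac1n\sum_j|X_j^{(n)}|^p$ (compare \cite[Equation (7)]{KT}), and the definitions of $\kappa$ and $\xi$ through Hessians and curvatures need corrections. Section \ref{sec:Comparison} lists these corrections, checks that they lead exactly to \eqref{eq:KappaXi}, and shows that the uncorrected prefactor is wrong.

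\medskip

The ingredients of our proof are classical. By the representation of the cone measure due to Schechtman and Zinn \cite{SZ} and Rachev and R\"uschendorf \cite{RR}, $\cR_n^p$ is distributed as the ratio of the geometric to the arithmetic mean of a gamma sample. This statistic is familiar from Bartlett's test, see Glaser \cite{Glaser}, and its moments are Dirichlet integrals. Inverting a transform along the vertical line through a saddle point is the method of Daniels \cite{Daniels}; for approximations of this kind to likelihood ratio criteria see Jensen \cite{Jensen}. Binet's formula has been applied to moments of gamma type by Dal Borgo, Hovhannisyan and Rouault \cite{DHR}. There are also general theorems that turn asymptotics of transforms into sharp large deviations, such as those of Chaganty and Sethuraman \cite{CS} and F\'eray, M\'eliot and Nikeghbali \cite{FMN}. They rest on local limit theorems or refined normal approximations, and we do not use them. Instead, the positivity of Binet's kernel gives a single bound valid on the whole line of integration, so that the integral need not be split and no remainder has to be estimated. Both tails come from the same computation.

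\medskip

Section \ref{sec:Rep} computes the complex moments of $\cR_n$. Section \ref{sec:Approx} finds their limit and a majorant after rescaling, and Section \ref{sec:Proof} deduces Theorem \ref{thm:Main}. Section \ref{sec:Comparison} is not needed for the proof.

\section{Moment Representation}\label{sec:Rep}

Throughout, $a:=1/p$, and logarithms and powers in the half-plane $\re z>0$ take their principal values. The one special result that we quote is Binet's first formula \cite[\S12.31]{WW}.

\begin{proposition}\label{prop:Binet}
For $\re z>0$ one has $\Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z+\mu(z)}$, where $\mu$ is the analytic function
\[
\mu(z):=\int_0^\infty\frac{\frac t2\coth\frac t2-1}{t^2}\,e^{-tz}\,\dint t .
\]
\end{proposition}

The fraction under the integral is bounded, and it is positive because $\tanh y<y$ for $y>0$. Hence
\begin{equation}\label{eq:Mu}
|\mu(z)|\le\mu(\re z),\qquad\text{and $\mu(x)$ decreases to $0$ on $(0,\infty)$.}
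\end{equation}
We set
\[
L(z):=\mu(z)-\tfrac12\log z .
\]
For $x>0$, Proposition \ref{prop:Binet} gives
\begin{equation}\label{eq:L}
L(x)=\log\Gamma(x)-x\log x+x-\tfrac12\log(2\pi),\qquad\text{so that}\qquad L'(x)=H(x).
\end{equation}
In particular $H(x)=\mu'(x)-\frac1{2x}$ has limits $-\infty$ at $0$ and $0$ at $\infty$, and $H'(x)=\mu''(x)+\frac1{2x^2}>0$. These are the properties of $H$ used in Section \ref{sec:Intro} (a similar argument appears in \cite{KPV}).

\begin{lemma}\label{lem:Moments}
For $n\in\N$ and $\re z>0$,
\[
\E\,\cR_n^{\,np(z-a)}=\sqrt{z/a}\;e^{\mu(na)-\mu(nz)}\;e^{n[L(z)-L(a)]}.
\]
\end{lemma}

\begin{proof}
Since $\cR$ is invariant under scaling, we may assume that $X^{(n)}=Z$ has law $\bC_{n,p}$. Then $\prod_j|Z_j|=n^{-na}\cR_n^n$, which is positive almost surely. The polar integration formula
\[
\int_{\R^n}f(x)\,\dint x=n\,\vol_n(\B_p^n)\int_0^\infty r^{n-1}\,\E f(rZ)\,\dint r
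\]
holds for indicators of the sets $\{rx:r\in[0,\rho],\,x\in A\}$ by the definition of $\bC_{n,p}$, and hence for all integrable $f$. For $f(x)=e^{-\|x\|_p^p}\prod_j|x_j|^{pz-1}$ it reads
\[
\Big(\frac{2\,\Gamma(z)}p\Big)^n=n\,\vol_n(\B_p^n)\,\frac{\Gamma(nz)}p\;n^{-n(z-a)}\;\E\,\cR_n^{\,np(z-a)}.
\]
Together with Proposition \ref{prop:Binet}, this gives
\[
\E\,\cR_n^{\,np(z-a)}=c\,\frac{n^{nz}\,\Gamma(z)^n}{\Gamma(nz)}=c'\sqrt z\;e^{nL(z)-\mu(nz)}
\]
with $c$ and $c'$ independent of $z$. The left-hand side equals $1$ at $z=a$, which determines $c'$.
\end{proof}

\section{Moment Approximation}\label{sec:Approx}

From now on we fix $\theta\in(0,1)$ with $\theta\ne e^{m_p}$ and write
\[
b:=G_p(\theta),\qquad s:=b-a,\qquad W_n:=np\log(\cR_n/\theta).
\]
By \eqref{eq:L}, the definitions of $G_p$ and $\cI_p$ become
\begin{equation}\label{eq:Rate}
L'(b)=p\log\theta,\qquad \cI_p(\theta)=(b-a)L'(b)-L(b)+L(a).
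\end{equation}

\begin{lemma}\label{lem:Approx}
For $v\in\R$ let $g_n(v):=e^{n\,\cI_p(\theta)}\,\E\,e^{(s+iv/\sqrt n)W_n}$, and put $C:=\sqrt{b/a}\;e^{\mu(a)+\mu(b)}$. Then
\[
\lim_{n\to\infty}g_n(v)=\sqrt{b/a}\;e^{-H'(b)v^2/2},
\qquad\text{and}\qquad
|g_n(v)|\le\frac{C}{1+v^2/(5b^2)}\quad\text{for all }n\ge5.
\]
\end{lemma}

\begin{proof}
Let $z:=b+iv/\sqrt n$. By Lemma \ref{lem:Moments} and \eqref{eq:Rate},
\begin{equation}\label{eq:gn}
g_n(v)=\sqrt{z/a}\;\cdot\;e^{\mu(na)-\mu(nz)}\;\cdot\;e^{n[L(z)-L(b)-(z-b)L'(b)]}.
\end{equation}
The first factor tends to $\sqrt{b/a}$, the second to $1$ by \eqref{eq:Mu}, and the third to $e^{-L''(b)v^2/2}$ by Taylor's formula. Since $L''(b)=H'(b)$, this is the asserted limit.

By \eqref{eq:Mu}, the second factor in \eqref{eq:gn} has modulus at most $e^{\mu(a)+\mu(b)}$, and
\[
\big|e^{L(z)-L(b)}\big|=\Big(\frac b{|z|}\Big)^{1/2}e^{\re\mu(z)-\mu(b)}\le\Big(\frac b{|z|}\Big)^{1/2}.
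\]
As $(z-b)L'(b)$ is purely imaginary, we obtain
\[
|g_n(v)|\le C\,\Big(\frac b{|z|}\Big)^{(n-1)/2}
=C\,\Big(1+\frac{v^2}{nb^2}\Big)^{-(n-1)/4}
\le\frac C{1+v^2/(5b^2)}.
\]
The last step is Bernoulli's inequality, using that $\frac{n-1}4\ge1$ and $\frac{n-1}{4n}\ge\frac15$ for $n\ge5$.
\end{proof}

\section{Proof of the Main Result}\label{sec:Proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
Since $H$ is increasing, $H(a)=pm_p$ and $H(b)=p\log\theta$, we have $s>0$ in part i) and $s<0$ in part ii). In both parts the probability in question is therefore $\Pro[sW_n>0]$.

Let $n\ge5$. The finite measure $e^{sw}\,\Pro[W_n\in\dint w]$ has Fourier transform $u\mapsto e^{-n\,\cI_p(\theta)}g_n(u\sqrt n)$, which is integrable by Lemma \ref{lem:Approx}. By Fourier inversion, $W_n$ has the density
\[
w\mapsto\frac{e^{-n\,\cI_p(\theta)}}{2\pi}\int_\R e^{-(s+iu)w}\,g_n(u\sqrt n)\,\dint u .
\]
We integrate it over the half-line $\{w:sw>0\}$. There $e^{-sw}$ is integrable, so Fubini's theorem applies, and the integral of $e^{-(s+iu)w}$ equals $|s|^{-1}(1+iu/s)^{-1}$. Substituting $u=v/\sqrt n$ yields the exact formula
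\[
\Pro[sW_n>0]=\frac{e^{-n\,\cI_p(\theta)}}{2\pi|s|\sqrt n}\int_\R\frac{g_n(v)}{1+iv/(s\sqrt n)}\,\dint v .
\]
The denominator of the integrand has modulus at least $1$ and tends to $1$. By Lemma \ref{lem:Approx} and dominated convergence, the integral converges to
\[
\sqrt{\frac ba}\int_\R e^{-H'(b)v^2/2}\,\dint v=\sqrt{\frac ba}\,\sqrt{\frac{2\pi}{H'(b)}} .
\]
Since $\kappa(\theta)=\sqrt{a/b}$ and $\xi(\theta)=|s|\sqrt{H'(b)}$, both parts of the theorem follow.
\end{proof}

\section{Comparison of Prefactors}\label{sec:Comparison}

It remains to relate \eqref{eq:KappaXi} to the constants in \cite{KT}. Let $Y$ have density proportional to $e^{-|y|^p/p}$. The constants in \cite{KT} are built from the cumulant generating function of $(\log|Y|,|Y|^p)$, which is
\[
\Lambda(\tau)=\log\Gamma(\alpha)-\alpha\log\lambda+\text{const},
\qquad \alpha:=\frac{1+\tau_1}p>0,\quad\lambda:=\frac1p-\tau_2>0 .
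\]
Its gradient $\big((\psi(\alpha)-\log\lambda)/p,\ \alpha/\lambda\big)$ equals $\theta^*:=(\log\theta,1)$ exactly when $\alpha=\lambda=b$, that is, at $\tau=(ps,-s)$. The Hessian $\fH$ of $\Lambda$ at this point satisfies
\[
\fH=\begin{pmatrix}\psi'(b)/p^2&1/(pb)\\ 1/(pb)&1/b\end{pmatrix},
\qquad\det\fH=\frac{H'(b)}{p^2b},
\qquad\langle\fH\tau,\tau\rangle=s^2H'(b).
\]
Two curves through $\theta^*$ enter the prefactor in \cite{KT}: the boundary $x_2=\theta^{-p}e^{px_1}$ of the deviation domain, and a level curve of the Legendre--Fenchel transform $\Lambda^*$. Their unsigned curvatures at $\theta^*$ are $K_D=p^2(1+p^2)^{-3/2}$ and
\[
K_\Lambda=\frac{\big|\tau_2^2(\fH^{-1})_{11}-2\tau_1\tau_2(\fH^{-1})_{12}+\tau_1^2(\fH^{-1})_{22}\big|}{\|\tau\|_2^3}
=\frac{\langle\fH\tau,\tau\rangle}{\|\tau\|_2^3\,\det\fH}
=\frac{p^2b}{|s|\,(1+p^2)^{3/2}},
\]
respectively. Thus $K_D/K_\Lambda=|s|/b$. As $a/b=1-s/b$, our constants are
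\begin{equation}\label{eq:Geometric}
\xi(\theta)^2=\langle\fH\tau,\tau\rangle,\qquad
\kappa(\theta)^2=\begin{cases}1-K_D/K_\Lambda&\text{in part i)},\\ 1+K_D/K_\Lambda&\text{in part ii)}.\end{cases}
\end{equation}
The definitions printed in \cite{KT} turn into \eqref{eq:Geometric} after the following corrections.
\begin{enumerate}
\item[(a)] In the definition of $\Lambda_p$, the coefficient $\frac1p(\tau_2-1)$ should be $\tau_2-\frac1p$. Then $\Lambda_p=\Lambda$, which is what \cite[Section 2]{KT} uses.
\item[(b)] In \cite[Equation (24)]{KT} the curvature $K_D$ is evaluated at $x_1=\theta$ instead of $x_1=\log\theta$. Accordingly, $e^{p\theta}\theta^{-p}$ and its square should be replaced by $1$ in the definition of $c_\kappa(\theta)$.
\item[(c)] In part ii) the deviation domain is convex and touches the convex sublevel set of $\Lambda^*$ from outside. The two curves bend in opposite directions, so $1-c_\kappa(\theta)$ should be $1+c_\kappa(\theta)$ there.
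\item[(d)] The factor $\det\fH$ in the definition of $\xi(\theta)^2$ should be omitted, as it is in the analogous constant of Liao and Ramanan \cite[Section 2.2]{LR}.
\end{enumerate}

These discrepancies do not cancel. Take $p=1$, so that (a) has no effect, and let $\theta\to e^{m_1}$. Then $b\to1$ and $K_\Lambda\to\infty$, so both the printed $\kappa(\theta)$ and ours tend to $1$. The quotient of the printed $\kappa(\theta)\xi(\theta)$ by ours therefore has the same limit as $\sqrt{\det\fH}$, namely
\[
\sqrt{H'(1)}=\sqrt{\pi^2/6-1}\ne1 .
\]
By Theorem \ref{thm:Main}, the printed prefactor is thus incorrect for $p=1$ and every $\theta\neq e^{m_1}$ close enough to $e^{m_1}$.

\end{document}
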